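\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{corollary}{{\bf Corollary}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Worst-Case Loss of Random Request Matching in Large Caching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study caching systems in which each request is sent to a uniformly chosen available server that stores its content, and is lost if there is none. Arrivals are Poisson and service times are exponential with a common mean. The allocation of contents to such servers is designed by maximizing a static flow. We ask how much of that flow random matching can lose, over all allocations and all popularities. Let $d\ge2$ be the memory of a server, and let $r\to\infty$ be the flow per content, in units of the largest server bandwidth. If $\ln d=o(\ln r)$, the worst-case fraction lost is asymptotic to $W((d-1)/e)/\ln r$, where $W$ is the Lambert function. With larger memories the loss persists and follows a staircase: it tends to $1/(k+1)$ when $d^{k-1}\ll r\ll d^k$ for a fixed integer $k\ge1$. If $d$ is fixed and the allocation can carry the demand with every server at utilization at most $\rho<1$, the worst-case blocking probability is $r^{-\gamma+o(1)}$, for an explicit exponent $\gamma(d,\rho)$. For a fixed catalogue of $m\ge2$ contents, the worst-case loss has order $r^{-1/(m+1)}$. The upper bounds hold in finite systems with no connectivity assumption. The lower bounds come from allocations that are optimal for the static problem.
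\end{abstract}

\section{Introduction}

A content delivery network serves most of its traffic from edge servers, each of which holds a few contents and can sustain a few streams. Requests that find no suitable edge server go to a costly central server. The operator thus makes two decisions: which contents to allocate to each server, and how to match arriving requests to servers.

Mukhopadhyay, Hegde and Lelarge~\cite{MHL} make the first decision by solving a static flow problem, which they call the joint allocation-matching (JAM) problem. For the second they use the random available server (RAS) policy, which never moves a request in service and needs one bit of state per server. They prove that RAS is asymptotically optimal, for a fixed catalogue, under two particular allocations. In both, all but a vanishing fraction of the servers hold at most one content~\cite[Lemma~1, Theorem~4]{MHL}. In the limit, therefore, contents do not compete for servers.

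The static problem gives the same value to all allocations with the same maximum flow, and in many of these the contents do compete. This raises the question studied here. \emph{Given the static value of an allocation, how much of it is RAS certain to deliver?}

The answer is governed by two numbers. One is the memory size $d$. The other, $r$, is the static flow per content divided by the largest bandwidth of a server. In a fully loaded system of $n$ identical servers and $m$ contents, $r=n/m$. For Poisson arrivals and exponential service times of unit mean, we prove the following as $r\to\infty$.

\begin{itemize}
\item If $d\ge2$ and $\ln d=o(\ln r)$, the largest fraction of the static value that RAS can lose is asymptotic to $W((d-1)/e)/\ln r$. In this range RAS is asymptotically optimal under \emph{every} allocation.

\item If $d^{k-1}\ll r\ll d^k$ for a fixed integer $k\ge 1$, the worst-case efficiency of RAS tends to exactly $k/(k+1)$. More memory can thus make the guarantee worse.

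\item If $d\ge 2$ is fixed and the demand can be carried at a fixed utilization $\rho<1$, the worst-case blocking probability is $r^{-\gamma+o(1)}$. We determine $\gamma$, which has a transition at $\rho=1/d$.

\item For a fixed catalogue of $m\ge2$ contents, the worst-case loss is $\Theta(r^{-1/(m+1)})$. As a by-product, we remove the unit-memory assumption from the optimality theorem of~\cite{MHL} for the proportional-to-product allocation.
\end{itemize}

An arbitrary allocation may give every server a different cache, so there need not be a fluid limit to study. Our main tool is a Lyapunov function defined by an optimal assignment of the currently \emph{available} servers to contents. It yields the first three upper bounds. One family of layered allocations yields the corresponding lower bounds.

\noindent\paragraph*{Related Work}
Tan and Massouli\'e~\cite{TM} introduced the proportional-to-product allocation and analyzed it when requests can be repacked. Leconte, Lelarge and Massouli\'e~\cite{LLM} studied RAS on random allocations through a mean-field approximation. RAS is a special case of Stolyar's GRAND-F algorithm~\cite{Stolyar}, for which he proved local fluid stability with fixed numbers of types and subcritical load. For related queueing policies on bipartite graphs, Weng, Zhou and Srikant~\cite{WZS} and Rutten and Mukherjee~\cite{RM} obtain the performance of a fully flexible system under connectivity conditions. Goldsztajn, Borst and van Leeuwaarden~\cite{GBL} show that a server shared by many low-degree dispatchers saturates. In online matching, greedy policies are $1/2$-competitive with reusable resources~\cite{Gong}, and uniformly random matching of non-reusable resources has been analyzed under degree conditions~\cite{FWZ}. To our knowledge, no guarantee above $1/2$ was known for RAS that holds uniformly over allocations.

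Several ingredients of our proofs have earlier sources. Our layered allocations extend the two-layer example on which Karp, Vazirani and Vazirani~\cite{KVV} showed that random matching achieves only $1/2$. The ratio $k/(k+1)$ is familiar from matchings without short augmenting paths~\cite{HK}. Geometrically spaced level sets appear in the analysis of proportional allocation~\cite{AZM}, and logarithmic prices appear in the analysis of GRAND~\cite{SZ}. The assignment in our Lyapunov function is a weighted optimal semi-matching~\cite{HLLT}, and we use it within the steady-state drift method~\cite{ES}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:form} defines the worst-case loss. Section~\ref{sec:upper} gives the guarantees, which Section~\ref{sec:lower} shows to be tight. Section~\ref{sec:fixed} treats fixed catalogues, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

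\section{System model}
\label{sec:model}

\subsection{Server and storage model}

We use the model of~\cite{MHL}. There is a set $S$ of $n$ servers and a set $C$ of $m$ contents. An allocation gives each server $s$ a set $C_s\subseteq C$ of at most $d$ contents. We write $S_c=\{s:c\in C_s\}$. Server $s$ has an integer bandwidth $U_s$, with $1\le U_s\le U$.

\subsection{Service model}

Requests for the contents form independent Poisson processes with rates $\Lambda=(\lambda_c,c\in C)$. We put $\lambda(D)=\sum_{c\in D}\lambda_c$ and $\lambda=\lambda(C)$. Service times are independent and exponential with unit mean. Let $X_s$ be the number of requests at server $s$, and let
\[
I=\{s:X_s<U_s\},\qquad I_c=|I\cap S_c|.
\]
The servers in $I$ are \emph{available}. Under RAS, a request for $c$ joins a uniformly chosen server of $I\cap S_c$, and is blocked if $I_c=0$.

The chain $X=(X_s)$ is finite and can reach the empty state from every state. It therefore has a unique stationary law, to which $\Pb$ and $\E$ refer. With $P_c=\Pb(I_c=0)$, the throughput is
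\begin{equation}
T=\sum_c\lambda_c(1-P_c)=\E\sum_sX_s.
\label{eq:T}
\end{equation}

\section{Worst-case allocation: A formulation}
\label{sec:form}

A \emph{flow} is a matrix $(z_{sc})\ge0$, supported on the pairs with $c\in C_s$, such that $\sum_cz_{sc}\le U_s$ for all $s$ and $\sum_sz_{sc}\le\lambda_c$ for all $c$. The \emph{static value} $M$ of the allocation is the maximum of $\sum_{s,c}z_{sc}$ over flows. JAM asks for an allocation that maximizes $M$. The stationary rates of accepted requests under any matching policy form a flow, so $T\le M$. For $M>0$ we define the \emph{loss} of RAS as
\[
\eps=1-T/M.
\]

For $0<\rho\le1$, call a system \emph{$\rho$-feasible} if some flow carries all of $\Lambda$ while using at most $\rho U_s$ of each server $s$. We say \emph{feasible} when $\rho=1$. In a $\rho$-feasible system $M=\lambda$. Its allocation is thus optimal for JAM, and $\eps$ is its blocking probability.

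Let $\eps^*(d,r)$ be the supremum of $\eps$ over all systems, of any size and with any popularities, bandwidths and allocation, that have memory at most $d$ and satisfy
\begin{equation}
M\ge r\,m\,U.
\label{eq:scale}
\end{equation}
Let $\eps^*_\rho(d,r)$ be the same supremum over $\rho$-feasible systems. Condition~\eqref{eq:scale} concerns only the average over the catalogue, and individual contents may be arbitrarily unpopular.

\begin{proposition}
\label{prop:mono}
The throughput $T$ is nondecreasing in $\Lambda$. Hence any system can be made feasible by lowering its arrival rates, without changing $M$ or decreasing $\eps$.
\end{proposition}

\begin{proof}
Let $\Lambda\le\Lambda'$. We couple the two chains so that $X\le X'$ at all times. At server $s$, joint departures occur at rate $X_s$, and departures from $X'$ alone at rate $X'_s-X_s$. Requests for $c$ arrive to $X'$ alone at rate $\lambda'_c-\lambda_c$, and to both chains at rate $\lambda_c$. A joint request draws one uniform ordering of $S_c$ and joins the first available server in each chain.

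Suppose that it joins $s$ in $X$ while $X_s=X'_s$. Then $s$ is available in $X'$, and all earlier servers are full in $X$, hence in $X'$. So it joins $s$ in $X'$ too. The order is preserved, and~\eqref{eq:T} gives the first claim. For the second, replace $\lambda_c$ by $\sum_sz_{sc}$ for a maximum flow $z$.
\end{proof}

In proving upper bounds we may therefore assume feasibility. We also discard contents of rate zero and servers that store nothing, which preserves~\eqref{eq:scale}.

\section{Performance guarantees}
\label{sec:upper}

Two constants appear in our results. The first is $w_d=W((d-1)/e)$, where $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. Thus
\[
w_d\,e^{1+w_d}=d-1 .
\]
For the second, let $d\ge2$ and $0<\rho<1$, and define on $[0,1]$
\[
f(\beta)=\ln\rho+\beta\ln\frac{d-1}{1-\rho}+\beta\ln\beta+(1-\beta)\ln(1-\beta).
\]
This function is strictly convex and $f(0)<0$. Moreover, $f(1)>0$ exactly when $\rho>1/d$. We let $\gamma=\gamma(d,\rho)$ be the unique zero of $f$ in $(0,1)$ if $\rho>1/d$, and set $\gamma=1$ otherwise. In both cases $f<0$ on $(0,\gamma)$.

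\begin{theorem}
\label{thm:upper}
Consider any system with memory at most $d$ that satisfies~\eqref{eq:scale} for some $r>0$.

(a) For every $\omega\in(0,\sqrt r)$,
\[
\eps\le\frac{w_d+3/\omega}{\ln(r/\omega^2)}.
\]

(b) For every integer $k\ge1$,
\[
\eps\le\frac1{k+1}+4\left(\frac{d^{k-1}}r\right)^{1/(k+1)}.
\]

(c) If $d\ge2$, the system is $\rho$-feasible with $\rho<1$, and $0<\beta<\gamma(d,\rho)$, then $\eps\le Ar^{-\beta}$, where $A$ depends only on $d$, $\rho$ and $\beta$.
\end{theorem}

The proof, given in Appendix~\ref{pf:upper}, rests on the following construction. Fix a nondecreasing function $g:(0,\infty]\to[0,\infty)$. Give each available server $s$ an \emph{owner} $o(s)\in C_s$, and let $J_c$ be the number of servers owned by $c$. Define
\begin{equation}
\Phi(I)=\max_o\sum_c\sum_{j=1}^{J_c}g(\lambda_c/j),
\label{eq:Phi}
\end{equation}
and fix a maximizing $o$ for each $I$. Ownership is a device of the analysis and has no effect on the policy.

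Put $\ell_c=\lambda_c/J_c\in(0,\infty]$, and put $\ell_s=\ell_{o(s)}$ for $s\in I$. This is the rate that $s$ would receive if each content used only the servers it owns. Define the \emph{prices}
\[
p_s=g(\ell_s),\qquad q_c=g\big(\lambda_c/(J_c+1)\big).
\]
Let $\bar p_c$ be the average of $p_s$ over $I\cap S_c$, with $\bar p_c=0$ if $I_c=0$. The next lemma is proved in Appendix~\ref{pf:drift}.

\begin{lemma}
\label{lem:drift}
In a $\rho$-feasible system there are constants $z_s\in[0,U_s]$, with $\sum_sz_s=\lambda/\rho$, such that
\begin{equation}
\frac1\rho\,\E\sum_c\lambda_cq_c\le\E\sum_c\lambda_c\bar p_c+\E\sum_{s\in I}z_sp_s.
\label{eq:drift}
\end{equation}
\end{lemma}

A content with no available server adds $\lambda_cg(\lambda_c)$ to the left side and nothing to the first sum on the right. Blocking must therefore be balanced by requests that pay more than $q_c$. The memory constraint limits this excess in every state, because a server is visible to at most $d-1$ contents besides its owner. The three parts of Theorem~\ref{thm:upper} take $g$ to be a logarithm, a step function and a power, respectively.

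\section{Layered allocations: Tightness of the guarantees}
\label{sec:lower}

\subsection{The layered system}

Let $b=d-1\ge1$, $L\ge2$, $K\ge 1$ and $0<\rho\le1$. All servers have unit bandwidth, and they are arranged in levels $1,\dots,L$ of sizes $n_1,\dots,n_L$.

\begin{itemize}
\item Level $j<L$ consists of $b$ \emph{pools} of $N_j=n_j/b$ servers each. Each pool has its own content, of rate $\rho N_j$. This content is stored in that pool and in every server of level $j+1$.
\item Level $L$ is a single pool, divided into $K$ equal groups. Each group has a \emph{private} content of rate $\rho n_L/K$, stored only in that group.
\end{itemize}

No server stores more than $d$ contents. Sending each content to its own pool or group shows that the system is $\rho$-feasible, with $M=\rho n$ and $m=(L-1)b+K$.

Under RAS, each level passes some of its requests to the next. The number of available servers can then fall geometrically with the level, until too few remain for the private contents. The following lemma, proved in Appendix~\ref{pf:layer}, quantifies this.

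\begin{lemma}
\label{lem:layer}
Let $\delta\in(0,1)$, $\eta>0$ and $\kappa=b(1-\delta)/\delta$. Suppose that
\begin{align}
\rho(1-\delta)n_j+\rho\delta n_{j-1}&\ge n_j\quad(1<j<L),\label{eq:mid}\\
\rho\delta n_{L-1}&\ge(1+\eta)n_L.\label{eq:top}
\end{align}
Then $\eps\ge(n_L/n)(1-Q/K)$, where
\[
Q=n_1\kappa^{1-L}+\frac1\eta\Big(1+b\sum_{j<L}\frac{n_j}{n_L}\kappa^{j-L}\Big).
\]
\end{lemma}

\subsection{Large system asymptotics}

Our main result is that all three guarantees are sharp. Its proof is in Appendix~\ref{pf:main}.

\begin{theorem}
\label{thm:main}
Let $r\to\infty$.

(a) If $d=d(r)\ge2$ and $\ln d=o(\ln r)$, then
\[
\eps^*(d,r)=(1+o(1))\,\frac{W((d-1)/e)}{\ln r}.
\]

(b) If $k\ge1$ is a fixed integer, $d^{k-1}=o(r)$ and $r=o(d^k)$, then
\[
\eps^*(d,r)\to\frac1{k+1}.
\]

(c) If $d\ge2$ and $\rho\in(0,1)$ are fixed, then
\[
\eps^*_\rho(d,r)=r^{-\gamma(d,\rho)+o(1)}.
\]
In each case the lower bound holds already for feasible systems with unit bandwidths.
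\end{theorem}

The lower bound in (b) uses only $r=o(d^k)$. Thus, for $d\ge2$ and $r\to\infty$, we have $\eps^*(d,r)\to0$ \emph{if and only if} $d=r^{o(1)}$.

For an illustration of (b), take $d=n^a$ and $r=n^{1-a}$ with $0<a<1$. This corresponds to a catalogue of order $n^a$ and memories of the same order. The worst-case efficiency tends to $1/2$ for $a>1/2$, to $2/3$ for $1/3<a<1/2$, to $3/4$ for $1/4<a<1/3$, and so on.

The losses in (a) and (b) can be avoided without repacking if $\Lambda$ is known. Take a maximum flow and round down the total of each content. By flow integrality, an integer flow has these totals, and its value is at least $M-m$. Reserve the corresponding units of bandwidth for each content. The result is equivalent to a system with unit memories and unit bandwidths. Since $w_1=0$, Theorem~\ref{thm:upper}(a) with $\omega$ of order $\sqrt r$ shows that its throughput is $M(1-O(r^{-1/2}))$.

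\section{Fixed catalogue: Rate of convergence}
\label{sec:fixed}

The examples behind Theorem~\ref{thm:main} generally need a growing catalogue. We now fix $m$, as in~\cite{MHL}, whose simulations suggest an error of order $n^{-1/2}$ for the allocations considered there. The next theorem, proved in Appendix~\ref{pf:fixed}, gives the order that holds uniformly over allocations and popularities.

\begin{theorem}
\label{thm:fixed}
Every system with $m$ contents and $M>0$ satisfies
\[
\eps\le m(m+1)2^m\,(U/M)^{1/(m+1)}.
\]
Conversely, for each $m\ge2$ there is $a_m>0$ with the following property. For every large multiple $n$ of $m$, some feasible system with $d=2$, $U=1$, $M=n$ and $m$ equally popular contents has $\eps\ge a_mn^{-1/(m+1)}$.
\end{theorem}

Under the proportional-to-product (\texttt{p2p}) allocation~\cite{TM}, a server of memory $k$ independently stores a $k$-set $H\subseteq C$ with probability proportional to $\prod_{c\in H}\lambda_c$. The following was proved in~\cite{MHL} for unit memories.

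\begin{corollary}
Fix $m$ and let $\lambda_c=n\bar\lambda_c$ with $\bar\lambda_c>0$. Let the servers be of finitely many types in fixed proportions, with memories between $1$ and $m$ and mean bandwidth $\bar U$. Under \texttt{p2p} and RAS, $T/n\to\min(\sum_c\bar\lambda_c,\bar U)$ in probability as $n\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:fixed}, it suffices to prove this for $M/n$. By the max-flow min-cut theorem,
\[
M=\min_{D\subseteq C}\Big(\lambda(D)+\sum_{s:\,C_s\not\subseteq D}U_s\Big).
\]
Let $e_k(D)$ be the $k$th elementary symmetric polynomial of $(\lambda_c,c\in D)$. We have $e_k(C)\ge e_k(D)+\lambda(C\setminus D)e_{k-1}(D)$ and $\lambda(D)e_{k-1}(D)\ge e_k(D)$. Hence $\lambda(D)e_k(C)\ge\lambda e_k(D)$, so each server has $C_s\subseteq D$ with probability at most $\lambda(D)/\lambda$. By the law of large numbers, each cut divided by $n$ is asymptotically at least a convex combination of $\sum_c\bar\lambda_c$ and $\bar U$. The cuts $D=C$ and $D=\emptyset$ attain these two values.
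\end{proof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab:const} evaluates the constants of Theorem~\ref{thm:main} from their defining equations; it involves no simulation. Spare capacity improves the worst-case decay from logarithmic to polynomial, but the exponent is small even for moderate memories. Solving $f(1/2)=0$ shows that the worst case decays more slowly than $r^{-1/2}$ whenever $\rho>2/(1+\sqrt d)$.

\begin{table}[h]
\caption{The constant $w_d$ and the exponent $\gamma(d,\rho)$}
\label{tab:const}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $w_d$ & $\gamma(d,0.6)$ & $\gamma(d,0.8)$ & $\gamma(d,0.9)$\\
\hline
2 & 0.28 & 0.90 & 0.56 & 0.32\\
5 & 0.72 & 0.52 & 0.27 & 0.14\\
10 & 1.10 & 0.38 & 0.18 & 0.09\\
100 & 2.63 & 0.18 & 0.08 & 0.04\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

We determined how far the throughput of RAS can fall below the static value of an allocation. As $r\to\infty$, that value predicts the throughput under all allocations exactly when $d=r^{o(1)}$. We found the leading constant of the worst-case loss in this range, the staircase beyond it, and the exponents for subcritical loads and for fixed catalogues. Our proofs use exponential service times, and we make no claim for other distributions. We also leave open the limit of $\eps^*(d,r)$ at the steps $r=\Theta(d^k)$ of the staircase.

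\begin{thebibliography}{99}

\bibitem{MHL}
A.~Mukhopadhyay, N.~Hegde, and M.~Lelarge.
\newblock Optimal content replication and request matching in large caching systems.
\newblock arXiv:1801.02889, 2018.

\bibitem{TM}
B.~Tan and L.~Massouli\'e.
\newblock Optimal content placement for peer-to-peer video-on-demand systems.
\newblock {\em IEEE/ACM Trans. Netw.}, 21(2):566--579, 2013.

\bibitem{LLM}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
\newblock Adaptive replication in distributed content delivery networks.
\newblock arXiv:1401.1770, 2014.

\bibitem{Stolyar}
A.~L. Stolyar.
\newblock Large-scale heterogeneous service systems with general packing constraints.
\newblock {\em Adv. Appl. Prob.}, 49(1), 2017.

\bibitem{WZS}
W.~Weng, X.~Zhou, and R.~Srikant.
\newblock Optimal load balancing in bipartite graphs.
\newblock arXiv:2008.08830, 2020.

\bibitem{RM}
D.~Rutten and D.~Mukherjee.
\newblock Load balancing under strict compatibility constraints.
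\newblock arXiv:2008.07562, 2020.

\bibitem{GBL}
D.~Goldsztajn, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
\newblock Server saturation in skewed networks.
\newblock arXiv:2404.06485, 2024.

\bibitem{Gong}
X.-Y. Gong, V.~Goyal, G.~N. Iyengar, D.~Simchi-Levi, R.~Udwani, and S.~Wang.
\newblock Online assortment optimization with reusable resources.
\newblock {\em Management Science}, 68(7), 2022.

\bibitem{FWZ}
Y.~Feng, X.~Wu, and S.~Zhou.
\newblock Improved competitive ratios for online bipartite matching on degree bounded graphs.
\newblock arXiv:2306.13387, 2023.

\bibitem{KVV}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani.
\newblock An optimal algorithm for on-line bipartite matching.
\newblock In {\em Proc. ACM STOC}, 1990.

\bibitem{HK}
J.~E. Hopcroft and R.~M. Karp.
\newblock An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
\newblock {\em SIAM J. Comput.}, 2(4):225--231, 1973.

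\bibitem{AZM}
S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni.
\newblock Proportional allocation: Simple, distributed, and diverse matching with high entropy.
\newblock In {\em Proc. ICML}, 2018.

\bibitem{SZ}
A.~L. Stolyar and Y.~Zhong.
\newblock A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap.
\newblock arXiv:1511.03241, 2015.

\bibitem{HLLT}
N.~J.~A. Harvey, R.~E. Ladner, L.~Lov\'asz, and T.~Tamir.
\newblock Semi-matchings for bipartite graphs and load balancing.
\newblock {\em J. Algorithms}, 59(1):53--78, 2006.

\bibitem{ES}
A.~Eryilmaz and R.~Srikant.
\newblock Asymptotically tight steady-state queue length bounds implied by drift conditions.
\newblock {\em Queueing Systems}, 72:311--359, 2012.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:drift}}
\label{pf:drift}

Let $q^*_s=\max_{c\in C_s}q_c$. Definition~\eqref{eq:Phi} implies
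\begin{align*}
\Phi(I\cup\{s\})-\Phi(I)&\ge q^*_s&&(s\notin I),\\
\Phi(I\setminus\{s\})-\Phi(I)&\ge-p_s&&(s\in I),\\
q^*_s&\le p_s&&(s\in I).
\end{align*}
For the first inequality, extend $o$ by giving $s$ to a content that attains $q^*_s$. For the second, restrict $o$ to $I\setminus\{s\}$. For the third, $q_{o(s)}\le p_s$ because $g$ is nondecreasing. Transferring $s$ to another $c\in C_s$ changes the objective by $q_c-p_s$, which cannot be positive.

A full server $s$ becomes available at rate $U_s$. An available server $s$ becomes full at rate at most $\sum_{c\in C_s}\lambda_c/I_c$. Since $p_s\ge0$, the drift of $\Phi(I)$ in any state is at least
\[
\sum_{s\notin I}U_sq^*_s-\sum_{s\in I}\sum_{c\in C_s}\frac{\lambda_c}{I_c}p_s
=\sum_{s\notin I}U_sq^*_s-\sum_c\lambda_c\bar p_c.
\]
The stationary mean of the drift is zero, so
\begin{equation}
\E\sum_{s\notin I}U_sq^*_s\le\E\sum_c\lambda_c\bar p_c.
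\label{eq:zero}
\end{equation}

Divide the flow in the definition of $\rho$-feasibility by $\rho$, and call the result $(z_{sc})$. Then $\sum_sz_{sc}=\lambda_c/\rho$ and $z_s:=\sum_cz_{sc}\le U_s$. In every state,
\[
\frac1\rho\sum_c\lambda_cq_c=\sum_{s,c}z_{sc}q_c\le\sum_{s\notin I}U_sq^*_s+\sum_{s\in I}z_sp_s.
\]
Taking expectations and using~\eqref{eq:zero} gives~\eqref{eq:drift}.\qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}

By Proposition~\ref{prop:mono} we may assume feasibility. Then $\lambda\ge rmU$ and $\lambda\eps=\sum_c\lambda_cP_c$. Write $b=d-1$ and
\[
F_c=\{s\in I\cap S_c:o(s)\ne c\}.
\]
We have $|F_c|=I_c-J_c$, and each server lies in at most $b$ of the sets $F_c$. Also,
\begin{equation}
\sum_{s\in I}\ell_s=\sum_{c:J_c\ge1}\lambda_c\le\lambda.
\label{eq:ell}
\end{equation}

\subsection{Part (a)}

Let $\theta=U\omega$, $\Theta=rU/\omega$ and $G=\ln(\Theta/\theta)=\ln(r/\omega^2)>0$. Take
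\[
g(\ell)=\min\{\ln^+(\ell/\theta),G\}.
\]
Then $g(u)-g(v)\le\ln^+(u/v)$ and $g(\ell)\le\ell/\theta$. Put $R_c=\sum_{s\in F_c}\ell_s$ and $\sigma_c=W(R_c/(e\lambda_c))$. We claim that in every state
\begin{equation}
\lambda_c(\bar p_c-q_c)\le\lambda_c\sigma_c+2\Theta-G\lambda_c\indic(I_c=0).
\label{eq:claima}
\end{equation}
We always have $\bar p_c\le G-G\indic(I_c=0)$. This proves the claim when $\lambda_c/(J_c+1)\ge\Theta$, since then $q_c=G$. It also proves it when $J_c=0$ and $\lambda_c<\Theta$, since then $\lambda_c(G-q_c)\le\lambda_c\ln(\Theta/\lambda_c)\le\Theta$.

In the remaining case, $I_c\ge J_c\ge1$ and $\ell_c\le2\Theta$. For $\sigma\ge0$ and $t>0$ we have $\ln^+t\le\sigma+te^{-1-\sigma}$. Since $R_ce^{-1-\sigma_c}=\lambda_c\sigma_c$, it follows that
\begin{align*}
I_c\big(\bar p_c-g(\ell_c)\big)&\le\sum_{s\in F_c}\ln^+(\ell_s/\ell_c)\\
&\le(I_c-J_c)\sigma_c+\lambda_c\sigma_c/\ell_c=I_c\sigma_c.
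\end{align*}
Moreover, $\lambda_c(g(\ell_c)-q_c)\le\lambda_c\ln(1+1/J_c)\le\ell_c\le2\Theta$. This proves~\eqref{eq:claima}.

By~\eqref{eq:ell}, $\sum_cR_c\le b\lambda$. As $W$ is increasing and concave, Jensen's inequality gives $\sum_c\lambda_c\sigma_c\le\lambda w_d$. We also have $\sum_{s\in I}z_sp_s\le U\lambda/\theta=\lambda/\omega$ and $m\Theta\le\lambda/\omega$. Summing~\eqref{eq:claima} over $c$ and applying Lemma~\ref{lem:drift} with $\rho=1$, we obtain
\[
0\le\lambda w_d+3\lambda/\omega-G\lambda\eps.
\]

\subsection{Part (b)}

Let $\omega=(r/d^{k-1})^{1/(k+1)}$. The bound is trivial unless $\omega>1$. Define $\theta_i=U\omega(d\omega)^{i-1}$ for $1\le i\le k$, and let $g(\ell)$ be the number of indices $i$ with $\ell>\theta_i$. Then $m\theta_k\le\lambda/\omega$ and $g(\ell)\le k\ell/\theta_1$.

If $I_c=0$, then $q_c=k$ unless $\lambda_c\le\theta_k$. In either case,
\[
\lambda_c(\bar p_c-q_c)\le-k\lambda_c+k\theta_k.
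\]
Now let $I_c\ge1$, and suppose that $p_s-q_c\ge2$ for some $s\in I\cap S_c$. Then $\lambda_c/(J_c+1)\le\theta_i$ and $\ell_s>\theta_{i+1}$ for some $i<k$. As $I_c\ge(J_c+1)/2$, this implies $\lambda_c/I_c\le2\ell_s/(d\omega)$. Such servers have $p_s-q_c\le k$, and all others have $p_s-q_c\le1$. Hence
\[
\lambda_c(\bar p_c-q_c)\le\lambda_c+\frac{2k}{d\omega}\sum_{s\in I\cap S_c}\ell_s.
\]
By~\eqref{eq:ell}, the last terms add up over $c$ to at most $2k\lambda/\omega$, and $\sum_{s\in I}z_sp_s\le k\lambda/\omega$. Lemma~\ref{lem:drift} with $\rho=1$ now gives
\[
0\le\lambda(1-\eps)-k\lambda\eps+4k\lambda/\omega.
\]
Therefore $\eps\le1/(k+1)+4/\omega$.

\subsection{Part (c)}

Let $\alpha=\beta/(1-\beta)$, $\Theta=Ur^{1-\beta}$ and $g(\ell)=\min(\ell,\Theta)^\alpha$. Put
\[
v_c=\lambda_cg(\ell_c),\quad V=\sum_cv_c,\quad R_c=\sum_{s\in F_c}\ell_sp_s.
\]
Grouping the servers by owner gives $\sum_{s\in I}\ell_sp_s\le V$, and hence $\sum_cR_c\le bV$. The function
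\[
h(\sigma)=\frac\sigma\beta\left(\frac{1+\sigma}{1-\beta}\right)^{1/\alpha}
\]
is an increasing convex bijection of $[0,\infty)$, so its inverse $\psi$ is increasing and concave. The inequality $f(\beta)<0$ is equivalent to $b<h(1/\rho-1)$. Thus
\[
\xi:=\tfrac12\big(1/\rho-1-\psi(b)\big)>0.
\]
We bound the three sums in~\eqref{eq:drift} in turn.

First, let $\sigma_c=\psi(R_c/v_c)$. We claim that $\bar p_c\le(1+\sigma_c)g(\ell_c)$. This is clear if $\ell_c\ge\Theta$, which includes the case $J_c=0$. Otherwise put $t_s=\min(\ell_s,\Theta)/\ell_c$. Then $p_s=g(\ell_c)t_s^\alpha$ and $v_c=J_c\ell_c^{1+\alpha}$, so
\[
\sum_{s\in F_c}t_s^{1+\alpha}\le R_c/\ell_c^{1+\alpha}=J_ch(\sigma_c).
\]
For $a>0$, the weighted AM--GM inequality gives $t^\alpha\le(1-\beta)a+\beta a^{-1/\alpha}t^{1+\alpha}$. With $a=(1+\sigma_c)/(1-\beta)$, it yields
\[
\sum_{s\in F_c}t_s^\alpha\le(I_c-J_c)(1+\sigma_c)+J_c\sigma_c.
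\]
The $J_c$ servers owned by $c$ have $t_s=1$, and adding them proves the claim. By Jensen's inequality,
\begin{equation}
\sum_c\lambda_c\bar p_c\le\sum_cv_c(1+\sigma_c)\le(1+\psi(b))V.
\label{eq:c1}
\end{equation}

Second, we have
\begin{equation}
\lambda_cq_c\ge v_c-(1+2\alpha)\Theta^{1+\alpha}.
\label{eq:c2}
\end{equation}
Indeed, if $\lambda_c/(J_c+1)\ge\Theta$, then $\lambda_cq_c=v_c$. If $J_c=0$ and $\lambda_c<\Theta$, then $v_c\le\Theta^{1+\alpha}$. Otherwise $\ell_c\le2\Theta$ and
\[
q_c\ge(1+1/J_c)^{-\alpha}g(\ell_c)\ge(1-\alpha/J_c)g(\ell_c),
\]
so that $v_c-\lambda_cq_c\le\alpha\ell_cg(\ell_c)\le2\alpha\Theta^{1+\alpha}$.

Third, separating the servers with $\ell_s\ge U/\xi$ from the others gives
\begin{equation}
\sum_{s\in I}z_sp_s\le\xi V+(\lambda/\rho)(U/\xi)^\alpha.
\label{eq:c3}
\end{equation}

Substituting \eqref{eq:c1}--\eqref{eq:c3} into~\eqref{eq:drift}, we find
\[
\rho\,\xi\,\E V\le(1+2\alpha)m\Theta^{1+\alpha}+\lambda(U/\xi)^\alpha.
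\]
If $I_c=0$ then $v_c=\lambda_c\Theta^\alpha$, so $\E V\ge\lambda\eps\Theta^\alpha$. Finally, $m\Theta/\lambda\le r^{-\beta}$ and $(U/\Theta)^\alpha=r^{-\beta}$. The result follows with $A=(1+2\alpha+\xi^{-\alpha})/(\rho\xi)$.\qed

\section{Proof of Lemma~\ref{lem:layer}}
\label{pf:layer}

We use Chebyshev's sum inequality in the following form. If $x_i>0$, the numbers $Y_i\ge0$ are not all zero, and $\phi$ is nondecreasing, then
\begin{equation}
\frac{\sum_iY_i\,\phi(Y_i/x_i)}{\sum_iY_i}\ge\frac{\sum_ix_i\,\phi(Y_i/x_i)}{\sum_ix_i}.
\label{eq:cheb}
\end{equation}
It follows by expanding $\sum_{i,j}x_ix_j(u_i-u_j)(\phi(u_i)-\phi(u_j))\ge0$ with $u_i=Y_i/x_i$. It is reversed when $\phi$ is nonincreasing.

Let $\phi(u)=(u-1)^+$. Set $x_j=N_1\kappa^{1-j}$ for $j<L$, and $x_L=bN_1\kappa^{1-L}$. For a pool $P$ at level $j$, let $Y_P$ be its number of available servers and $R_P$ the current rate at which it receives requests. Put $\phi_P=\phi(Y_P/x_j)$. The function $\sum_{i=1}^{Y_P}\phi(i/x_j)$ has zero mean drift, and $\phi$ is $1$-Lipschitz. Hence
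\begin{align}
\E[R_P\phi_P]&=\E\big[(|P|-Y_P)\,\phi((Y_P+1)/x_j)\big]\nonumber\\
&\le\E[(|P|-Y_P)\phi_P]+|P|/x_j.
\label{eq:cross}
\end{align}
Let $\bar\phi_j$ be the average of $\E\phi_P$ over the pools of level $j$. Then $\bar\phi_1=0$, because $x_1=N_1$.

Consider the content of a pool $P$ at level $j<L$. It chooses among $P$ and the pools of level $j+1$ in proportion to their numbers of available servers. The scales $x_{j+1}$ of the latter pools add up to $bx_j/\kappa=x_j\delta/(1-\delta)$. By~\eqref{eq:cheb}, this content contributes at least
\[
\rho N_j\big((1-\delta)\E\phi_P+\delta\bar\phi_{j+1}\big)
\]
to $\sum_{P'}\E[R_{P'}\phi_{P'}]$. States in which the content is blocked cause no exception, since all the $\phi_{P'}$ involved then vanish. The private contents contribute a nonnegative amount. Summing~\eqref{eq:cross} over all pools therefore gives
\[
\sum_{j<L}\rho n_j\big((1-\delta)\bar\phi_j+\delta\bar\phi_{j+1}\big)\le\sum_{j\le L}\Big(n_j\bar\phi_j+\frac{n_j}{x_j}\Big).
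\]
By \eqref{eq:mid}, \eqref{eq:top} and $\bar\phi_1=0$, we get $\eta n_L\bar\phi_L\le\sum_{j\le L}n_j/x_j$. So the number $Y_L$ of available servers at level $L$ satisfies
\[
\E Y_L\le x_L(1+\bar\phi_L)\le Q.
\]
At most $Y_L$ of the $K$ groups contain an available server. Private requests are thus blocked at rate at least $\rho n_L(1-Q/K)$. Dividing by $\lambda=\rho n$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

The upper bounds follow from Theorem~\ref{thm:upper}. In (a) we take $\omega=\ln r$ and use $w_d\ge w_2>0$, and in (c) we let $\beta\uparrow\gamma$. For the lower bounds we choose parameters in Lemma~\ref{lem:layer}.

\subsection{Part (a)}

Fix $\eta>0$. Take $\rho=1$ and $\delta=w_d/(1+w_d)$. Then $\kappa=b/w_d=e^{1+w_d}\ge e$, and $\delta$ is bounded away from zero. Let $N_j=N=\lceil3r\rceil$ for $j<L$, and set
\[
L=1+\Big\lceil\frac{\ln N}{1+w_d}\Big\rceil,\quad K=Lb,\quad n_L=K\Big\lfloor\frac{\delta N}{(1+\eta)L}\Big\rfloor.
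\]
Conditions \eqref{eq:mid} and \eqref{eq:top} hold. So does~\eqref{eq:scale}, since $m=(2L-1)b\le3(L-1)b$ and $M\ge(L-1)bN$.

As $1+w_d\le2+\ln d=o(\ln r)$, we have $L\to\infty$ and $L\sim\ln r/(1+w_d)$. In particular, $n_L\sim\delta bN/(1+\eta)$. Since $n_1\kappa^{1-L}\le b$ and $\sum_{j<L}\kappa^{j-L}\le1$, we obtain $Q=O(b)=o(K)$. Using $n\le LbN$,
\[
\eps\ge\frac{(1-o(1))\,\delta}{(1+\eta)L}=\frac{(1-o(1))\,w_d}{(1+\eta)\ln r}.
\]
Now let $\eta\downarrow0$.

\subsection{Part (b)}

Fix $\delta\in(0,1)$. Take $\rho=1$, $\eta=1/\delta-1$, $L=k+1$ and $K=b$. Let $N_j=N=\lceil2r\rceil$ for $j<L$, and $n_L=b\lfloor\delta^2N\rfloor$. Then \eqref{eq:mid} and \eqref{eq:top} hold. So does~\eqref{eq:scale}, since $m=(k+1)b\le2kb$ and $M\ge kbN$.

From $r=o(d^k)$ we get $b\to\infty$ and $N=o(\kappa^k)$. Thus $Q=bN\kappa^{-k}+O(1)=o(K)$, and
\[
\liminf\eps\ge\delta^2/(k+\delta^2).
\]
Now let $\delta\uparrow1$.

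\subsection{Part (c)}

First let $\rho>1/d$, so that $\gamma<1$. Define $\delta$ by
\[
\frac\delta{1-\delta}=\frac{(1-\rho)(1-\gamma)}\gamma,
\]
and let $\tau=1/(\rho(1-\gamma))>1$. The equation $f(\gamma)=0$ says that $\kappa^\gamma=\tau$, so $\kappa>\tau$. The choice of $\delta$ also gives $\rho(1-\delta)+\rho\delta\tau=1$.

For large $L$, take $\eta=1$, $K=L$ and
\begin{gather*}
n_L=L\lceil(\kappa/\tau)^L/L\rceil,\qquad N_{L-1}=\lceil2n_L/(\rho\delta)\rceil,\\
N_{j-1}=\lceil\tau N_j\rceil\quad(1<j<L).
\end{gather*}
Then \eqref{eq:mid} and \eqref{eq:top} hold. Uniformly in $j$ and $L$, the size $n_j$ has order $\tau^{L-j}n_L$. Hence $n_1$ and $n$ have order $\kappa^L$, and $Q=O(1)$. Lemma~\ref{lem:layer} gives $\eps=\Omega(\tau^{-L})=\Omega(\kappa^{-\gamma L})$.

The ratio $M/m$ has order $\kappa^L/L$. The least $L$ for which~\eqref{eq:scale} holds therefore satisfies $\kappa^L=r^{1+o(1)}$, and so $\eps\ge r^{-\gamma-o(1)}$.

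If $\rho\le1/d$, then $\gamma=1$. Take two contents on disjoint sets of unit servers, of sizes $1$ and $\lceil2r/\rho\rceil$, each at load $\rho$. This system is $\rho$-feasible and satisfies~\eqref{eq:scale}. The first content is blocked at rate $\rho^2/(1+\rho)$, so $\eps=\Omega(1/r)$.\qed

\section{Proof of Theorem~\ref{thm:fixed}}
\label{pf:fixed}

\subsection{Upper bound}

The bound is trivial if $M<U$, and it increases with $m$ otherwise. We may therefore make the reductions of Section~\ref{sec:form}, so that $M=\lambda$.

Group the servers into pools according to the set $H\subseteq C$ that they store, keeping only nonempty pools. Let $B_H$ be the total bandwidth of pool $H$ and $Y_H$ its number of available servers. Write $y(D)=\sum_{c\in D}y_c$. Brouwer's theorem, applied to $y\in\prod_c[0,\lambda_c]$, gives a positive solution of
\begin{equation}
x_H=\frac{B_H}{U+y(H)},\qquad y_c=\frac{\lambda_c}{1+\sum_{H\ni c}x_H}.
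\label{eq:fp}
\end{equation}

We first bound the blocking rate in terms of $y$. Let $\phi(u)=(1-u)^+$ and $\phi_H=\phi(Y_H/x_H)$. Whenever $\phi((Y_H+1)/x_H)>0$, we have $Y_H<x_H$, so $Y_H$ increases at rate at least $B_H-Ux_H=x_Hy(H)$. It decreases at rate at most $\sum_{c\in H}\lambda_cY_H/I_c$, with $0/0=0$. The zero mean drift of $\sum_{i=1}^{Y_H}\phi(i/x_H)$ thus gives
\[
y(H)\big(x_H\E\phi_H-1\big)\le\sum_{c\in H}\lambda_c\,\E\frac{Y_H\phi_H}{I_c}.
\]
Let $\hat\phi_c=\sum_{H\ni c}x_H\phi_H/\sum_{H\ni c}x_H$. It lies in $[0,1]$ and equals $1$ when $I_c=0$. Sum over $H$, using~\eqref{eq:fp} on the left and the reversed form of~\eqref{eq:cheb} on the right. This gives
\[
\sum_c(\lambda_c-y_c)\E\hat\phi_c-2^{m-1}y(C)\le\sum_c\lambda_c(\E\hat\phi_c-P_c).
\]
Hence $\lambda\eps\le2^my(C)$.

It remains to bound $y$. Label the contents so that $y_1\le\dots\le y_m$, and put $y_0=0$. Let $D=\{i,\dots,m\}$. Feasibility gives $\lambda(D)\le\sum_{H\cap D\ne\emptyset}B_H$. By~\eqref{eq:fp}, $\lambda(D)=y(D)+\sum_Hx_Hy(H\cap D)$. Subtracting the common terms,
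\[
y_m\le y(D)\le\sum_{H\cap D\ne\emptyset}x_H\big(U+y(H\setminus D)\big).
\]
Here $y(H\setminus D)\le my_{i-1}$ and $y_i\sum_{H\cap D\ne\emptyset}x_H\le\lambda$. With $\nu=\lambda/y_m\ge1$, we obtain $y_i\le\nu(U+my_{i-1})$. By induction, $y_i\le U((m+1)\nu)^i$. For $i=m$ this implies $1/\nu\le(m+1)(U/\lambda)^{1/(m+1)}$. Since $\eps\le m2^m/\nu$, the upper bound follows.

\subsection{Lower bound}

Take the layered system with $b=K=1$, $L=m$, $\rho=1$ and $N=n/m$ servers at every level. Let $\delta=N^{-1/(m+1)}$, with $N$ so large that $\delta\le1/2$. We repeat the computation of Appendix~\ref{pf:layer}, with $\phi(u)=(u-1)^+$ and the scales
\[
x_j=\delta N\Big(\frac\delta{1-\delta}\Big)^{j-1},\qquad1\le j\le m.
\]
These are nonincreasing, and $x_m\le2^{m-1}/\delta$.

At level $1$, $\phi_P>0$ implies $N-Y_P\le(1-\delta)N$. The right side of~\eqref{eq:cross} is thus at most $(1-\delta)N\bar\phi_1+N/x_1$ at this level. At level $m$, the private content contributes exactly $N\bar\phi_m$ to the left side. Summing over the levels and dividing by $N$,
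\begin{multline*}
\sum_{j<m}\big((1-\delta)\bar\phi_j+\delta\bar\phi_{j+1}\big)+\bar\phi_m\\
\le\sum_{j\le m}\bar\phi_j-\delta\bar\phi_1+\frac m{x_m}.
\end{multline*}
This reduces to $\delta\bar\phi_m\le m/x_m$. The number $Y$ of available servers at level $m$ therefore satisfies
\[
\E Y\le x_m(1+\bar\phi_m)\le(2^{m-1}+m)/\delta.
\]

The variable $Y$ increases at rate at most $N$, and decreases at rate at least $N$ when it is positive. Balancing the transitions between $Y=i$ and $Y=i+1$ shows that $\Pb(Y=i)$ is nonincreasing in $i$. By Markov's inequality,
\[
\tfrac12\le\Pb(Y\le2\E Y)\le(2\E Y+1)\,\Pb(Y=0).
\]
The private content carries a fraction $1/m$ of the demand, so $\eps\ge\Pb(Y=0)/m$. This is at least $\delta$ times a positive constant that depends only on $m$, as required.\qed

\end{document}
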